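# On the Trade-off between Set-ups and Stocks in Wagner-Whitin Lot-Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $z(k)$ be the least cost of an $n$-period uncapacitated lot-sizing plan with Wagner-Whitin costs and exactly $k$ set-ups. One value $z(k)$ can be found in almost linear time, but the best known bound for the whole curve $z(1),\dots,z(n)$ is $O(n^2)$. We show that under the Strong Exponential Time Hypothesis (SETH) the exponent 2 cannot be lowered, even with equal set-up costs and polynomially bounded integer data. If the set-up costs are equal and no demand or storage cost falls below a fixed fraction of its average, we find the curve in $O(n^{3/2}\log n)$ operations, and we show that under SETH the exponent $3/2$ cannot be lowered. The last two results also hold for one-dimensional $k$-means on points of bounded density. Under SETH, this answers a question of Grønlund et al. in the negative.

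**Keywords:** Lot-Sizing, Wagner-Whitin costs, Parametric Analysis, Monge Arrays, Conditional Lower Bounds, $k$-Means.

## 1 Introduction

In the lot-sizing model of Wagner and Whitin [14], demands $d_1,\dots,d_n>0$ must be met on time. A set-up in period $t$ costs $f_t$, and each unit in stock at the end of period $t$ costs $h_t$, where production costs have been absorbed into $h$. We assume *Wagner-Whitin costs*, meaning $h\ge0$. With stock variables $s$ and set-up variables $y$, Pochet and Wolsey [10] proved that the problem is a linear program over the integral polyhedron

$$P_n=\Big\{(s,y)\in R^n\times[0,1]^n:\ s_{i-1}\ge\sum_{j=i}^{t}d_j(1-y_i-\dots-y_j)\ \text{ for }1\le i\le t\le n\Big\}.$$

Pereira and Wolsey [9] determined the maximal bounded faces and the edges of $P_n$. We take the initial stock to be zero, so we work on the face $s_0=0$, $y_1=1$.

Let $z(k)$ be the least cost of a plan with exactly $k$ set-ups. Along an edge of $P_n$ the number of set-ups changes by at most one [3, 9]. Hence $z$ is convex, and the points $(k,z(k))$ trace the lower boundary of a two-dimensional projection of the face. We call $z$ the *trade-off curve*. Knowing it is the same as knowing

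$$Z(\lambda)=\min_k\,\{z(k)+\lambda k\},$$

the optimal cost when every set-up cost is raised by $\lambda$. The curve is used in the parametric analysis of set-up costs [12], in evaluating set-up cost reductions [19], and in models with learning in set-ups [4].

The complexity of finding one point is well understood. A value $Z(\lambda)$ takes $O(n)$ time [13]. For a value $z(k)$, Aggarwal, Schieber and Tokuyama [2] gave an $O(n\sqrt{k\log n}+n\log n)$ algorithm. Improvements followed [11, 15], and Chi and Lian [5] recently reached $O(n\log n)$. For the first $K$ values, however, we know of no better general bound than the $O(nK)$ given by matrix searching [1]. For the whole curve this is $O(n^2)$.

The same gap occurs in one-dimensional $k$-means, where $z(k)$ is the least sum of squared distances to the cluster means when $n$ points on a line form $k$ clusters. Here the $O(nK)$ bound is due to Wu [18]. Grønlund et al. [7, Section 2.4] asked whether all the differences $z(k)-z(k+1)$ can be found in $n\log^{O(1)}n$ time.

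Our aim is to determine how hard it is to find the curve. Section 2 collects the properties of optimal plans that we need. In Section 3 we find the curve in $O((\rho n)^{3/2}\log n)$ operations, where $\rho$ bounds the ratio of the longest lot to the average lot in optimal plans. We show that $\rho$ is bounded when the set-up costs are equal and no $d_t$ or $h_t$ is far below its average. In Section 4 we encode satisfiability by plans whose lots have only two lengths. These plans lie on one of the maximal faces found in [9].

The lower bounds follow, and both assume SETH. In Section 5 we show that the exponent $3/2$ is optimal even for constant costs and almost constant demands, and for $k$-means on almost equally spaced points. In Section 6 we show that with equal set-up costs but general $d$ and $h$, the exponents in $O(n^2)$ and $O(nK)$ are optimal.

Upper bounds count arithmetic operations and comparisons, as in the work cited above. Lower bounds are for the random access machine with words of $O(\log n)$ bits.

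## 2 Plans as Paths

A plan with minimal stocks is a path $0=u_0<u_1<\dots<u_k=n$. The arc $(i,j)$ is a lot of *length* $j-i$, which is produced in period $i+1$ and covers periods $i+1,\dots,j$. Put $H_u=h_1+\dots+h_u$ and $D_u=d_1+\dots+d_u$. The cost of the arc is $c(i,j)=f_{i+1}+\sum_{t=i+1}^{j}h_t(D_j-D_t)$.

**Observation 1** *The storage cost of a path is*

$$\sum_{i=1}^k(H_{u_i}-H_{u_{i-1}})D_{u_i}-\sum_{t=1}^n h_tD_t. \tag{1}$$

*Inserting a node $u$ into an arc $(a,b)$ lowers it by $(H_u-H_a)(D_b-D_u)$.*

The arc costs satisfy the *Monge inequality*

$$c(a,b)+c(a',b')\le c(a,b')+c(a',b)\quad\text{for }a<a'<b<b', \tag{2}$$

because the two sides differ by $(H_{a'}-H_a)(D_{b'}-D_b)$. For $k$-means on points $x_1\le\dots\le x_n$, let $c(i,j)$ be the cost of the cluster $x_{i+1},\dots,x_j$. Then (2) holds again [7, 18]. In both models an arc cost takes constant time once prefix sums are known.

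Now let $c$ be any cost function satisfying (2). Write $c_j(a,b)$ for the least cost of a path from $a$ to $b$ with $j$ arcs, with $c_j(a,b)=\infty$ if $j>b-a$. A path is *$\lambda$-optimal* if it is a shortest path between its ends for the costs $c+\lambda$. Let $\kappa_\lambda(a,b)$ be the least number of arcs of a $\lambda$-optimal path from $a$ to $b$.

Parts i)–iii) below are standard exchange properties [2, 15]. Part iv) is a version, for two multipliers, of van Hoesel's interlacing property [9, Proposition 2.5].

**Proposition 2.1**

*i) $c_j(a,b)$ is convex in $j$.*

*ii) For fixed $j$, $c_j$ satisfies (2).*

*iii) If $a\le a'<b'\le b$, then $\kappa_\lambda(a',b')\le\kappa_\lambda(a,b)$.*

*iv) If $\lambda<\lambda'$ and $(a,b)$ is an arc of a $\lambda$-optimal path, then $[a,b]$ contains at most two nodes of any $\lambda'$-optimal path.*

**Proof.** Take two paths with equally many arcs. Their componentwise minimum and maximum are paths, and by (2) the total cost is no larger. We call this *uncrossing*. It gives ii) at once.

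i) Take best paths with $j-1$ and $j+1$ arcs. Uncross the first with the middle $j-1$ arcs of the second. Attaching the two unused arcs gives two paths from $a$ to $b$ with $j$ arcs each.

iii) By symmetry it suffices to treat $a'=a$. Let $P$ be $\lambda$-optimal from $a$ to $b$ with $r=\kappa_\lambda(a,b)$ arcs. Suppose that $Q$ is $\lambda$-optimal from $a$ to $b'$ with more than $r$ arcs. Uncross $P$ with the last $r$ arcs of $Q$, and put the other arcs of $Q$ in front of the maximum. We obtain paths from $a$ to $b'$ and from $a$ to $b$. Both must be $\lambda$-optimal, and the first has $r$ arcs.

iv) Suppose that $a\le a'<u<b'\le b$, where $a',u,b'$ are consecutive on a $\lambda'$-optimal path. Two applications of (2) give

$$c(a,b)-c(a,u)-c(u,b)\ \ge\ c(a',b')-c(a',u)-c(u,b')\ \ge\ \lambda'>\lambda .$$

So inserting $u$ into $(a,b)$ improves a $\lambda$-optimal path, a contradiction. ∎

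We use matrix searching [1] in the following form. Let $I,I'$ be sets of nodes, and suppose that numbers $F(a)$ and $c_j(a,b)$ are available in constant time. Then $\min_{a\in I}\{F(a)+c_j(a,b)\}$ can be found for all $b\in I'$ in $O(|I|+|I'|)$ operations. Indeed the array is totally monotone by ii). The infinite entries do no harm, since all four terms of (2) are finite whenever the term $(a',b)$ is. Applying this $K$ times with $j=1$ gives $z(1),\dots,z(K)$ in $O(nK)$ operations. We call this the *standard recursion*.

**Example.** Let $d_t=h_t=1$ and $f_t=0$. A lot of length $\ell$ costs $\binom{\ell}{2}$. So a plan with $k$ set-ups is optimal exactly when all its lots have length $\ell$ or $\ell+1$, where $\ell=\lfloor n/k\rfloor$. Such a plan has at most one set-up in any $\ell$ consecutive periods, and at least one in any $\ell+1$. It is therefore a vertex of the face $F(\tau)$ of [9, Theorem 2.2] with $\tau(i)=\min\{i+\ell-1,n\}$. After a small perturbation of the data, finding the curve means optimizing over many of these faces at once.

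## 3 Finding the Curve when Lots are Balanced

Let $\rho\ge1$ be the least number such that, for every $k$, all arcs of every optimal path with $k$ arcs have length at most $\rho n/k$. The algorithm below is correct for all costs satisfying (2), and it does not need to know $\rho$.

There is one stage for each $K=1,2,4,\dots$ below $n$. The stage finds $z(K),\dots,z(K')$, where $K'=\min\{2K,n\}$. It selects short windows that every relevant path must visit, and tabulates the costs between consecutive windows.

**A Stage of the Algorithm.**

*Step 1.* Use [2] to find optimal paths $P$ and $P'$ with $K$ and $K'$ arcs, and the numbers $\mu=z(K)-z(K+1)$ and $\nu=z(K'-1)-z(K')$. By convexity, $P$ is $\mu$-optimal and $P'$ is $\nu$-optimal. Let $w$ be three times the length of the longest arc of $P$. If $w>K$, use the standard recursion and end the stage.

*Step 2.* Let $B=\lceil\sqrt{wK}\,\rceil$, so that $w\le B\le K$. Cut the nodes $1,\dots,n-1$ into blocks of $B$ consecutive nodes, ignoring a final incomplete block. In each block choose a window of $w$ consecutive nodes that contains as few nodes of $P'$ as possible. Call the windows $I_1,\dots,I_{g-1}$, and put $I_0=\{0\}$ and $I_g=\{n\}$.

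*Step 3.* For $q=1,\dots,g$, let $m_q$ be the number of nodes of $P'$ in $S_q=[\min I_{q-1},\max I_q]$. Use the standard recursion inside $S_q$ to tabulate $c_j(a,b)$ for $a\in I_{q-1}$, $b\in I_q$ and $j\le2m_q+2$.

*Step 4.* Apply the chord method of Eisner and Severance [6], starting from $[K,K']$. Given $[k,k']$ with $z(k)$ and $z(k')$ known, put $\lambda=(z(k)-z(k'))/(k'-k)\in[\nu,\mu]$. If $\lambda\in\{\nu,\mu\}$ or $Z(\lambda)=z(k)+\lambda k$, then $z$ is linear on $[k,k']$. Otherwise a minimizer $k''$ in the definition of $Z(\lambda)$ lies strictly between $k$ and $k'$. Record $z(k'')=Z(\lambda)-\lambda k''$, and treat $[k,k'']$ and $[k'',k']$ in the same way.

**Proposition 3.1** *After Step 3, for any $\lambda$ with $\nu<\lambda<\mu$, the value $Z(\lambda)$ and a minimizing $k$ can be found in $O(w^2K/B+(n/B)\log n)$ operations.*

**Proof.** Proposition 2.1 iv) has two consequences. First, an interval of length $w$ in $[0,n]$ contains three nodes of $P$. So the arcs of a $\lambda$-optimal path are shorter than $w$, and a $\lambda$-optimal path from $0$ to $n$ visits every window.

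Second, an interval containing $m$ nodes of $P'$ is covered by at most $m+1$ arcs of $P'$. So it contains at most $2m+2$ nodes of any $\lambda$-optimal path. In particular, the tables of Step 3 include every number of arcs that is $\lambda$-optimal inside $S_q$.

Put $\kappa_q^-=\kappa_\lambda(\max I_{q-1},\min I_q)$ and $\kappa_q^+=\kappa_\lambda(\min I_{q-1},\max I_q)$. By Proposition 2.1 i), both can be found by binary search in the tables. By iii), $\kappa_q^-\le\kappa_\lambda(a,b)\le\kappa_q^+$ for all $a\in I_{q-1}$ and $b\in I_q$. Therefore $Z(\lambda)=F_g(n)$, where $F_0(0)=0$ and

$$F_q(b)=\min_{\kappa_q^-\le j\le\kappa_q^+}\ \min_{a\in I_{q-1}}\{F_{q-1}(a)+c_j(a,b)+\lambda j\}\qquad(b\in I_q).$$

Each pair $(q,j)$ takes $O(w)$ operations by matrix searching, and backtracking gives $k$.

It remains to count the pairs. Let $e_q$ be the number of nodes of $P'$ in $I_q$. Take a $\lambda$-optimal path from $\min I_{q-1}$ to $\max I_q$ with $\kappa_q^+$ arcs. Each of its subpaths is $\lambda$-optimal with the least possible number of arcs. By iii), it therefore has at most $\kappa_q^-+1$ nodes in $[\max I_{q-1},\min I_q]$. Its other nodes lie in the two windows. Hence

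$$\kappa_q^+-\kappa_q^-\le2e_{q-1}+2e_q+4 .$$

Each block contains $\lfloor B/w\rfloor$ disjoint windows, so $\sum_qe_q=O(wK/B)$. Also $g=O(n/B)$ and $n\le wK$. Thus there are $O(wK/B)$ pairs. ∎

**Theorem 3.2** *Suppose that the arc costs satisfy (2) and can be evaluated in constant time. Then $z(1),\dots,z(n)$ can be found in $O((\rho n)^{3/2}\log n)$ operations.*

**Proof.** The calls to [2] take $O(n^{3/2}\sqrt{\log n})$ operations over all stages. In each stage $n\le wK\le3\rho n$. If $w>K$, then $K^2\le3\rho n$, and the standard recursion takes $O(n\sqrt{\rho n})$ operations.

Suppose that $w\le K$. Each $S_q$ has $O(B)$ nodes, each node lies in at most two of the $S_q$, and $g=O(K)$. So Step 3 takes $O(wB\sum_q(m_q+1))=O(wBK)$ operations. Step 4 evaluates $Z$ at most $2K$ times. By Proposition 3.1 and $B\ge\sqrt n$, the stage takes $O((wK)^{3/2}+K\sqrt n\log n)$ operations. Summing over the stages gives the result. ∎

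We now bound $\rho$ in terms of the data.

**Proposition 3.3**

*i) In lot-sizing with equal set-up costs and $h>0$, we have $\rho\le5\sqrt{\bar d\,\bar h/(d_{\min}h_{\min})}$, where bars denote averages over the $n$ periods.*

*ii) In $k$-means, let $R=x_n-x_1>0$, and suppose that every interval of length $R/n$ contains at most $\beta$ points. Then $\rho\le9\beta$.*

**Proof.** In i) we may take $f=0$. In both cases $z$ is then convex, nonnegative and nonincreasing. Consider an arc of length $m\ge2$ in an optimal path with $k$ arcs, and split it into lengths $r=\lfloor m/2\rfloor$ and $m-r$. Note that $r(m-r)\ge m^2/5$. The saving is at most

$$z(k)-z(k+1)\le2z(\lceil k/2\rceil)/k .$$

i) Divide $[0,H_n]$ into $j$ equal parts, and group the periods $t$ according to the part containing $H_{t-1}$. This shows that $z(j)\le H_nD_n/j$. By Observation 1 we obtain $h_{\min}d_{\min}m^2/5\le4H_nD_n/k^2$, which gives the bound.

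ii) Dividing $[x_1,x_n]$ into $j$ equal parts shows that $z(j)\le nR^2/j^2$. We may assume $m\ge4\beta$. Any $r+1$ consecutive points span at least $((r+1)/\beta-1)R/n\ge mR/(4\beta n)$. So the means of the two new clusters are at least this far apart. The saving is $r(m-r)/m$ times the squared distance between the means. Hence $m^3R^2/(80\beta^2n^2)\le8nR^2/k^3$, which gives $m\le9\beta n/k$. ∎

**Corollary.** *The curve can be found in $O(n^{3/2}\log n)$ operations for lot-sizing with equal set-up costs and bounded ratios $\bar d/d_{\min}$ and $\bar h/h_{\min}$. The same holds for $k$-means with bounded density $\beta$.*

## 4 Walks with Two Step Lengths

SETH [8] states that there is no $\epsilon>0$ such that, for every fixed clause width, satisfiability of CNF formulas in $v$ variables can be decided in time $O(2^{(1-\epsilon)v})$.

Fix such a formula with $v$ variables and $m$ clauses, where $v$ is large and $m$ is polynomial in $v$. As is usual in reductions from SETH [17], we split the variables into groups, here $X_1,X_2,X_3$. Fix an assignment $\zeta$ to $X_3$. The starting point of a walk will encode an assignment to $X_1$, and its step length an assignment to $X_2$. Weights can only be placed on single nodes, so neither assignment is visible directly. However, two consecutive nodes determine both numbers modulo a prime, and this is enough to check one literal.

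Let $b=\lceil\sqrt v\,\rceil$, and choose distinct primes $p_1,\dots,p_b$ in $[2^b,2^{b+1}]$. Cut each of $X_1$ and $X_2$ into blocks numbered $1,\dots,b$, filling the blocks in order with $b$ variables each. An integer $r$ *encodes* the assignment to $X_1$ that gives block $j$ the low-order bits of $r\bmod p_j$. In the same way an integer $e$ encodes an assignment to $X_2$.

Let $R$ and $E$ be the products of the primes belonging to the nonempty blocks of $X_1$ and $X_2$ respectively. By the Chinese remainder theorem, every pair of assignments is encoded by some $0\le r<R$ and $0\le e<E$.

There are $S=\sum_jp_j^2$ triples $(j,r',e')$ with $0\le r',e'<p_j$. Number them $0,\dots,S-1$. A triple *certifies* a clause if some literal of the clause is made true by $\zeta$, by the values that $r'$ gives to block $j$ of $X_1$, or by the values that $e'$ gives to block $j$ of $X_2$. Put

$$L=4Sm+1,\qquad M=L+2,\qquad W=M(R+LE).$$

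These numbers do not depend on $\zeta$, and

$$2^{|X_1|}\le R\le2^{|X_1|+o(v)},\qquad 2^{|X_2|}\le E\le2^{|X_2|+o(v)},\qquad M=2^{o(v)}. \tag{3}$$

We define weights $\pi_t(\xi)$ for integers $0\le t\le L$ and $0\le\xi<W$. Write $\xi=Mq+y$ with $0\le y<M$.

- If $t=0$, $y=0$ and $q<R$, then $\pi_t(\xi)=-1$.
- Suppose that $t\in\{4Si,4Si+1\}$ for some $1\le i\le m$, and that $y\ne M-1$. Then $\pi_t(\xi)=0$ if $y=2Si+2l$, where triple number $l$, say $(j,r',e')$, certifies clause $i$ and satisfies $q\equiv r'+te'\pmod{p_j}$. If not, $\pi_t(\xi)=2$.
- In all other cases $\pi_t(\xi)=0$.

Each weight can be computed in time $2^{o(v)}$. Note that $\pi_t(\xi)=0$ whenever $\xi\equiv-1\pmod M$.

For $0\le e<E$, an *$e$-walk* is a sequence $\xi_0,\dots,\xi_L$ with $\pi_0(\xi_0)=-1$ and $\xi_t-\xi_{t-1}\in\{Me,Me+1\}$. It has the form

$$\xi_t=M(r+te)+y_t,\qquad0\le r<R,\quad y_0=0,\quad y_t-y_{t-1}\in\{0,1\}.$$

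Thus $y_t\le L<M-1$ and $0\le\xi_t<W$. The walk is *clean* if none of the weights $\pi_t(\xi_t)$ equals 2.

**Proposition 4.1** *There is a clean $e$-walk for some $0\le e<E$ if and only if $\zeta$ extends to a satisfying assignment.*

**Proof.** Take a clean $e$-walk and a clause $i$, and let $t=4Si$. The numbers $y_t$ and $y_{t+1}$ are even and differ by at most one, so they are equal. They therefore name the same triple $(j,r',e')$, which certifies clause $i$. Modulo $p_j$ we have

$$r+te\equiv r'+te',\qquad r+(t+1)e\equiv r'+(t+1)e'.$$

So $e\equiv e'$ and $r\equiv r'$. Hence the assignment given by $r$, $e$ and $\zeta$ satisfies every clause.

Conversely, suppose that $r$, $e$ and $\zeta$ give a satisfying assignment. For each clause $i$ choose a certifying triple of the form $(j,r\bmod p_j,e\bmod p_j)$, and let $l_i$ be its number. The walk is clean if $y_{4Si}=y_{4Si+1}=2Si+2l_i$ for all $i$. From the start to the first clause, and from each clause to the next, this requires an increase of between $2$ and $4S-2$. At least $4S-1$ steps are available each time, so such a walk exists. ∎

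## 5 Almost Constant Demands

**Theorem 5.1** *Assume SETH and let $\epsilon>0$. No algorithm finds $z(1),\dots,z(n)$ in time $O(n^{3/2-\epsilon})$, even with an additive error of 1, for either of the following classes:*

*i) lot-sizing with $f_t=0$, $h_t=1$ and integer demands in $[10n-3,10n+3]$;*

*ii) $k$-means on integer points of size $O(n^2)$ whose consecutive gaps lie in $[10n-6,10n+6]$.*

Both classes satisfy the conditions of the Corollary in Section 3.

**Proof.** Let $X_1,X_2,X_3$ have sizes as equal as possible, and put

$$n=12W^2+3MW\,2^{|X_3|}.$$

By (3), $n=2^{2v/3+o(v)}$. Number the assignments to $X_3$ from zero. For assignment number $i$, place a copy of its weights at the offset $o_i=6W^2+3MWi$, by setting $\pi(o_i+tW+\xi)=\pi_t(\xi)$. All other nodes have $\pi=0$. Since $M$ divides $W$, every node congruent to $-1$ modulo $M$ has weight zero.

Call a path from $0$ to $n$ *even* if its arc lengths differ by at most one. Call $k$ *relevant* if $\lfloor n/k\rfloor=W+Me$ for some $0\le e<E$.

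*Claim 1. If the formula is unsatisfiable and $k$ is relevant, then an even path with $k$ arcs has at least as many nodes of weight $2$ as of weight $-1$.*

The arcs have length $W+Me$ or $W+Me+1$. So the path has at most one node of weight $-1$ in each copy. This node and the next $L$ nodes form an $e$-walk in that copy. By Proposition 4.1, one of them has weight 2.

*Claim 2. If the formula is satisfiable, then for some relevant $k$ there is an even path with $k$ arcs on which one node has weight $-1$ and all others have weight $0$.*

Take a clean $e$-walk in a suitable copy, with offset $o$. Put $\ell=W+Me$, so that $M$ divides $\ell$ and $\ell+1\le2W$. Extend the walk backwards by one arc of length $\ell+1$, and then by arcs of length $\ell$ until a node below $6W^2$ is reached. All the new nodes are congruent to $-1$.

Extend the walk forwards by fewer than $M$ arcs of length $\ell+1$, until a node congruent to $-1$ is reached. These nodes lie in $[o+(L+1)W,\ o+3MW)$, where all weights vanish. Continue with arcs of length $\ell$ until a node at or beyond $n-6W^2$ is reached.

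At each end there remains a stretch without weights, of length at least $4W^2\ge\ell^2$. Any integer at least $\ell^2$ is a sum of terms $\ell$ and $\ell+1$ with at least one term $\ell$. So the path can be completed with $\lfloor n/k\rfloor=\ell$. This proves Claim 2.

Now put $Q=10n$ and $\Delta_t=\pi(t)-\pi(t-1)\in[-3,3]$. For a path, write $\ell_i=u_i-u_{i-1}$.

i) Take $d_t=Q+\Delta_t$. By (1), the cost of a path is, up to a known constant,

$$Q\sum_i\binom{\ell_i}{2}+\sum_i\ell_i\,\pi(u_i). \tag{4}$$

ii) Take $x_t=Qt+\Delta_t$. Consider a cluster of $\ell$ points, in which the indices have mean $\bar t$ and the $\Delta_t$ have mean $\bar\Delta$. Its cost is

$$\frac{Q^2}{2}\binom{\ell+1}{3}+2Q\sum(t-\bar t)\Delta_t+\sum(\Delta_t-\bar\Delta)^2 .$$

The mean indices of clusters $i$ and $i+1$ differ by $(\ell_i+\ell_{i+1})/2$. Summation by parts now shows that the cost of a path is, up to the constant $2Q\sum_tt\Delta_t$,

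$$\frac{Q^2}{2}\sum_i\binom{\ell_i+1}{3}+Q\sum_{i<k}(\ell_i+\ell_{i+1})\pi(u_i)+\eta,\qquad0\le\eta\le9n. \tag{5}$$

Fix $k$. By strict convexity, the first term of (4) or (5) is minimized exactly by the even paths. Let $\Gamma(k)$ be its minimum, which has a closed form. On any other path the first term exceeds $\Gamma(k)$ by at least $Q$ in (4) and $Q^2/2$ in (5). The second term is at least $-n$ in (4) and $-2nQ$ in (5). So such a path has value at least $\Gamma(k)$.

On an even path, the coefficients of the weights $\pi(u_i)$ are within a factor 2 of each other. If the formula is unsatisfiable, Claim 1 therefore shows that the optimal value is at least $\Gamma(k)$ for every relevant $k$. If it is satisfiable, Claim 2 gives a relevant $k$ whose optimal value is at most $\Gamma(k)-3$.

So the curve decides satisfiability. The instance is built in time $n^{1+o(1)}$, and we may assume $\epsilon<1/2$. The total time would be $2^{(1-2\epsilon/3)v+o(v)}$ for every clause width, contradicting SETH. ∎

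In $k$-means $z(n)=0$, so the differences $z(k)-z(k+1)$ give the curve by summation. Under SETH, the answer to the question in [7] is therefore negative.

## 6 General Demands and Storage Costs

By Theorem 3.2, a quadratic lower bound requires plans that mix very short and very long lots. We place one copy of the weights $\pi_t$ on a few long lots in the middle of the horizon. On each side we place a *ramp*, where the data form a geometric progression with ratio $\theta$ close to 1. Multiplying $\lambda$ by $\theta^2$ shifts the optimal plan on a ramp by exactly one period. This shift is passed on to the middle, where it selects the step length $e$.

We use Section 4 with $X_3$ empty and take $f=0$. Put

$$T=ME,\qquad N=24MT,\qquad\theta=1+1/N .$$

Let $J$ be the least integer with $\theta^J\ge N+1$. Let $\mathcal P$ be the set of integer powers of $\theta$ in $[1/4,\theta^{J+N}]$, so that $N\le|\mathcal P|=O(N\log N)$. The instance will have $n+1=4|\mathcal P|+(L+1)W$ nodes.

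Put $\sigma_0=n^{-C}$, where $C$ is a sufficiently large absolute integer constant. We write $O^*(x)$ for a quantity of absolute value at most $n^cx$, where $c$ is an absolute constant that does not depend on $C$.

We first study one ramp with $\lambda=1$. For a power $p$ of $\theta$ in $[1/8,\theta^J]$, define

$$V(p)=\tfrac12p^2+\min\sum_{i=1}^{l}\Big(\tfrac12(r_{i-1}-r_i)^2+1\Big).$$

The minimum is over all sequences $\theta^J=r_0>r_1>\dots>r_l=p$ of powers of $\theta$, with $l\ge0$.

**Proposition 6.1** *In time $n^{1+o(1)}$ one can find $\sigma\in[\sigma_0,2\sigma_0]$ and a power $p^*\ge1/4$ such that $\Phi(p)=V(p)-\sigma p^2$ satisfies*

$$\Phi(p)\ge\Phi(p^*)+\sigma_0/(100n^2)\quad\text{for all }p\ne p^*.$$

*In the same time one can find $\Phi(p^*)$ with error $O^*(\sigma_0^4)$.*

**Proof.** Round the powers of $\theta$ to multiples of $\sigma_0^4$. The costs $\frac12(r-r')^2+1$ satisfy (2), so the shortest paths from $r_0$ to all other nodes can be found in linear time [16]. This gives all the $V(p)$ with error $O^*(\sigma_0^4)$.

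With these rounded values, form the lower envelope of the lines $\sigma\mapsto V(p)-\sigma p^2$ on $[\sigma_0,2\sigma_0]$. There are at most $n$ lines, so some piece has length at least $\sigma_0/n$. Let $\sigma$ be its midpoint, and let $p^*$ be the corresponding power. The exact slopes differ by at least $(\theta^2-1)/64\ge1/(32n)$. Hence at $\sigma$ every other line is higher by at least $\sigma_0/(64n^2)-O^*(\sigma_0^4)$. This proves the inequality.

Suppose that $p^*<1/4$, and let $r$ precede it in an optimal sequence. If $r>4$, inserting the power $1$ changes the cost by $1-(r-1)(1-p^*)<0$. If $r\le4$, deleting $p^*$ gives $\Phi(r)-\Phi(p^*)\le p^*(r-p^*)-1<0$. Both are impossible. ∎

**The instance.** Any sequence of points $(H_u,D_u)$, $u=0,\dots,n$, that increases in both coordinates defines an instance, with the increments as $h$ and $d$. Observation 1 remains valid wherever the sequence starts. We write the points as $(x+\alpha,\ x+\beta)$.

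Put $\delta=\sigma(p^*)^2/(20T)$, so that $\sigma/(320n)\le\delta=O^*(\sigma)$. Define

$$\omega_0(\xi)=\pi_0(\xi)-\tfrac12\xi^2-T\xi,\qquad\omega_L(\xi)=\pi_L(\xi)-\tfrac12\xi^2+T\xi,$$

and $\omega_t=\pi_t$ for $0<t<L$. The points are as follows.

| Group | One point for each | $x$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| left ramp | $p\in\mathcal P$ | $-p$ | $0$ | $0$ |
| left connector | $p\in\mathcal P$ | $0$ | $-\sigma p^2/20$ | $-2\sigma p$ |
| layer $t=0,\dots,L$ | $0\le\xi<W$ | $20(t+1)$ | $\delta\xi$ | $\delta\xi+\delta^2\omega_t(\xi)/20$ |
| right connector | $p\in\mathcal P$ | $20M$ | $2\sigma p$ | $\sigma p^2/20$ |
| right ramp | $p\in\mathcal P$ | $20M+p$ | $0$ | $0$ |

Order the groups as listed. Inside the two left groups take $p$ decreasing, and inside the others take $\xi$ or $p$ increasing. For large $C$, both coordinates then increase by at least $\sigma/n^{O(1)}$ at each step.

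Index the nodes of a path by $i=0,\dots,k$. Since $\alpha$ and $\beta$ vanish at both ends, (1) shows that its cost is

$$\tfrac12\sum_{i=1}^k(x_i-x_{i-1})^2+\sum_{i=1}^{k-1}\big[\beta_i(x_i-x_{i-1})-\alpha_i(x_{i+1}-x_i)\big]+\sum_{i=1}^k(\alpha_i-\alpha_{i-1})\beta_i, \tag{6}$$

up to a constant that can be computed in linear time.

**The multipliers.** For $0\le e<E$, let $a=a(e)$ be the largest integer with $T(\theta^{2a}-1)\le Me+\frac12$. Put $\lambda_e=\theta^{2a}$. Then $1\le\lambda_e\le2$ and $0\le a<N$. As $T\lambda_e(\theta^2-1)\le6T/N$, we have

$$T(\lambda_e-1)=Me+\tfrac12-\eta_e\quad\text{with }0\le\eta_e\le\frac1{4M}. \tag{7}$$

Finally, let $g_e(y)=\frac12y(y-1)+\eta_ey$ and

$$B_e=\min_{\xi_0,\dots,\xi_L\in\{0,\dots,W-1\}}\Big\{\sum_{t=0}^L\pi_t(\xi_t)+\sum_{t=1}^Lg_e(\xi_t-\xi_{t-1}-Me)\Big\}.$$

**Proposition 6.2** *In total time $n^{1+o(1)}$ one can compute numbers $\Gamma_e$, $0\le e<E$, such that*

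$$Z(\lambda_e)=\Gamma_e+\delta^2B_e+O^*(\sigma^3).$$

**Proof.** Write $\lambda=\lambda_e=\theta^{2a}$, and consider a $\lambda$-optimal path from $0$ to $n$.

*a) It has exactly one node in each connector and each layer.* If such a group is missed, then by Observation 1 inserting one of its nodes saves at least $20\cdot\frac14-O^*(\sigma)>\lambda$. If a group contains two nodes of the path, then deleting one raises the storage cost by only $O^*(\sigma)<\lambda$.

*b) It contains all ramp nodes with $p\ge\theta^{J+a}$.* Inserting a missing one would save at least

$$(\theta p-p)(p-p/\theta)=\frac{p^2}{N(N+1)}>\theta^{2a}.$$

*c) On each side, its innermost ramp node and its connector node both have parameter $p^*\theta^a$.* We argue on the left. Let $p$ and $p'$ be the two parameters. The connector contributes

$$-2\sigma p'p+\sigma p'^2=\sigma(p-p')^2-\sigma p^2$$

to the second sum in (6). Add the terms of the first sum from the ramp node $\theta^{J+a}$ up to the connector. Also add $\lambda$ for each of these arcs except the last.

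Dividing the parameters of the ramp nodes involved by $\theta^a\le\sqrt2$ gives a sequence allowed in the definition of $V$. So the total is at least

$$\lambda\,\Phi(p\theta^{-a})+\sigma(p-p')^2 .$$

The value $\lambda\Phi(p^*)$ can be attained with $p=p'=p^*\theta^a$. Indeed $p^*\ge1/4$, so the optimal sequence for $p^*$, multiplied by $\theta^a$, lies in $\mathcal P$.

Any other pair $(p,p')$ costs at least $\sigma_0/(100n^2)$ more. This follows from Proposition 6.1 and the fact that distinct members of $\mathcal P$ differ by at least $1/(4n)$. The right side gives the same expressions.

Among paths satisfying a) and b), the remaining terms are constant, with two exceptions: the contributions $\delta^2\omega_t(\xi_t)$ of the layers to the second sum, and the third sum. Both are $O^*(\sigma^2)$, which is too small to make up the loss when $C$ is large. This proves c).

*d) The value.* Let $\xi_0,\dots,\xi_L$ be the nodes chosen in the layers. By c), the left connector node has $\alpha=-\delta T\lambda$ and the right one has $\beta=\delta T\lambda$. So the third sum in (6) equals

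$$\frac{\sigma^2(p^*\theta^a)^3}{5}+\delta^2\Big[\sum_{t=0}^L\xi_t^2-\sum_{t=1}^L\xi_{t-1}\xi_t-T\lambda(\xi_L-\xi_0)\Big]+O^*(\sigma^3).$$

After adding $\delta^2\sum_t\omega_t(\xi_t)$, the bracket becomes

$$\sum_{t=0}^L\pi_t(\xi_t)+\sum_{t=1}^L\Big[\tfrac12(\xi_t-\xi_{t-1})^2-T(\lambda-1)(\xi_t-\xi_{t-1})\Big].$$

By (7), each term of the last sum equals $g_e(\xi_t-\xi_{t-1}-Me)$ plus the constant $\frac12M^2e^2-T(\lambda-1)Me$. The $\xi_t$ can be chosen freely, so minimizing over them gives $\delta^2B_e$, up to these constants and the error term.

Let $\Gamma_e$ collect all the constants. It consists of $2\lambda\Phi(p^*)$, the constant omitted from (6), a prefix sum over the ramp arcs forced in b), and a bounded number of explicit terms. All of them can be evaluated to the required accuracy with numbers of $O(\log n)$ bits. ∎

**Theorem 6.3** *Assume SETH, and let $0<\gamma\le1$ and $\epsilon>0$. No algorithm finds $z(1),\dots,z(\lfloor n^\gamma\rfloor)$ in time $O(n^{1+\gamma-\epsilon})$. This holds even if $f=0$ and all $d_t,h_t$ are positive integers bounded by a fixed polynomial in $n$. In particular, the whole curve cannot be found in time $O(n^{2-\epsilon})$.*

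**Proof.** We have $0\le g_e(y)\le\eta_e$ for $y\in\{0,1\}$, and $g_e(y)\ge1-\eta_e$ for all other integers $y$. If the formula is satisfiable, a clean walk shows that $B_e\le-1+L\eta_e\le-3/4$ for some $e$.

Suppose that the formula is unsatisfiable. The only term in $B_e$ that can be negative is $\pi_0(\xi_0)=-1$. When it occurs, either the sequence is not an $e$-walk, or by Proposition 4.1 it contains a weight 2. So $B_e\ge-1/4$ for every $e$.

Round the coordinates of the points, and the numbers $\lambda_e$ and $\Gamma_e$, to multiples of $\sigma_0^4$. The points still increase strictly, and the cost of each path changes by $O^*(\sigma_0^4)$. For large $C$, all the errors together are below $\delta^2/8$. By Proposition 6.2, the formula is satisfiable if and only if

$$\min_e\{Z(\lambda_e)-\Gamma_e\}<-\delta^2/2, \tag{8}$$

and there is a margin of $\delta^2/8$ on either side. Multiplying both coordinates by $n^{4C}$ gives positive integers $d_t,h_t$ of polynomial size, and multiplies all costs by $n^{8C}$.

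It remains to choose the split of the variables. We may assume $\epsilon<\gamma$. Put $\gamma'=\gamma-\epsilon/2$ and $|X_2|=\lfloor\gamma'v/(1+\gamma')\rfloor$. By (3),

$$n=2^{v/(1+\gamma')+o(v)}.$$

By part a) of the last proof, which is unaffected by the rounding, a $\lambda_e$-optimal path has at most $2|\mathcal P|+M=2^{|X_2|+o(v)}$ arcs. For large $v$ this is at most $n^\gamma$. So the first $\lfloor n^\gamma\rfloor$ values of $z$ give every $Z(\lambda_e)$ by binary search.

The assumed algorithm would therefore decide (8) in time $2^{cv+o(v)}$, where $c=(1+\gamma-\epsilon)/(1+\gamma')<1$. As $c$ does not depend on the clause width, this contradicts SETH. ∎

The bound also applies to a problem whose answer is a single number. In lot-sizing with *learning in set-ups* [4], the $j$-th set-up of a plan costs $\phi_j$, where $\phi_1\ge\dots\ge\phi_n>0$. The standard recursion solves this problem in $O(n^2)$ operations.

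**Corollary.** *Assume SETH and let $\epsilon>0$. Lot-sizing with Wagner-Whitin costs and learning in set-ups cannot be solved in time $O(n^{2-\epsilon})$, even with polynomially bounded integer data and $\phi_1\le2\phi_n$.*

**Proof.** Use the rounded instance with $\gamma=1$. The concave function $\psi(k)=\min_e\{\lambda_ek-\Gamma_e\}$ can be tabulated in time $n^{1+o(1)}$. Its differences $\phi_j=\psi(j)-\psi(j-1)$ are nonincreasing and lie in $[1,2]$. With these set-up costs the optimal value is

$$\min_k\{z(k)+\psi(k)\}-\psi(0)=\min_e\{Z(\lambda_e)-\Gamma_e\}-\psi(0),$$

which decides (8). Scale to integers as before. ∎

## 7 Concluding Remarks

A linear function can be minimized over $P_n$ in linear time, and the trade-off curve has at most $n$ vertices. Nevertheless, under SETH, finding these vertices one at a time is optimal in the exponent. With equal set-up costs and data that stay above a fixed fraction of their averages, the optimal exponent falls to $3/2$.

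Two intermediate cases are not settled here. One is lot-sizing with constant set-up and storage costs but arbitrary demands. The other is $k$-means on arbitrarily spaced points. Under SETH their exponents lie between $3/2$ and $2$. The construction of Section 6 does not apply to them, because it varies both $d$ and $h$. It would also be useful to know whether the logarithm in Theorem 3.2 can be removed.

## References

[1] A. Aggarwal, M.M. Klawe, S. Moran, P. Shor and R. Wilber, Geometric applications of a matrix-searching algorithm, *Algorithmica* **2**, 195-208 (1987).

[2] A. Aggarwal, B. Schieber and T. Tokuyama, Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications, *Discrete and Computational Geometry* **12**, 263-280 (1994).

[3] E.H. Aghezzaf and L.A. Wolsey, Lot-sizing polyhedra with a cardinality constraint, *Operations Research Letters* **11**, 13-18 (1992).

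[4] S. Chand and S.P. Sethi, A dynamic lot sizing model with learning in setups, *Operations Research* **38**, 644-655 (1990).

[5] S. Chi and J. Lian, A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs, arXiv:2611.37194 (2026).

[6] M.J. Eisner and D.G. Severance, Mathematical techniques for efficient record segmentation in large shared databases, *Journal of the ACM* **23**, 619-635 (1976).

[7] A. Grønlund, K.G. Larsen, A. Mathiasen, J.S. Nielsen, S. Schneider and M. Song, Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D, arXiv:1701.07204 (2017).

[8] R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, *Journal of Computer and System Sciences* **62**, 367-375 (2001).

[9] O. Pereira and L.A. Wolsey, On the Wagner-Whitin lot-sizing polyhedron, *Mathematics of Operations Research* **26**, 591-600 (2001). Result numbers refer to the manuscript of March 24, 2000.

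[10] Y. Pochet and L.A. Wolsey, Polyhedra for lot-sizing with Wagner-Whitin costs, *Mathematical Programming* **67**, 297-324 (1994).

[11] B. Schieber, Computing a minimum weight $k$-link path in graphs with the concave Monge property, *Journal of Algorithms* **29**, 204-222 (1998).

[12] C.P.M. van Hoesel and A.P.M. Wagelmans, Parametric analysis of setup cost in the economic lot-sizing model without speculative motives, *International Journal of Production Economics* **66**, 13-22 (2000).

[13] A.P.M. Wagelmans, C.P.M. van Hoesel and A.W.J. Kolen, Economic lot-sizing: an $O(n\log n)$ algorithm that runs in linear time in the Wagner-Whitin case, *Operations Research* **40**, Supplement 1, 145-156 (1992).

[14] H.M. Wagner and T.M. Whitin, Dynamic version of the economic lot size model, *Management Science* **5**, 89-96 (1958).

[15] J.Z. Wan, Finding a shortest $M$-link path in a Monge directed acyclic graph, arXiv:2408.00227 (2024).

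[16] R. Wilber, The concave least-weight subsequence problem revisited, *Journal of Algorithms* **9**, 418-425 (1988).

[17] R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, *Theoretical Computer Science* **348**, 357-365 (2005).

[18] X. Wu, Optimal quantization by matrix searching, *Journal of Algorithms* **12**, 663-673 (1991).

[19] W.I. Zangwill, From EOQ towards ZI, *Management Science* **33**, 1209-1223 (1987).
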